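# Adaptation Is Free in Active Learning of Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the adaptive minimax rates, logarithmic factors included, for active learning of a Hölder-smooth decision boundary. Locatelli, Carpentier and Kpotufe showed that one can adapt to the smoothness and noise exponents when the Hölder constant is known, with a sup-norm error governed by $n/\log^3(n/\delta)$. We give a strategy that knows no distributional parameter and replaces this quantity by $n/\log(n/\delta)$, and we prove a matching lower bound. The same strategy is minimax in every $L_p$ norm, $p<\infty$, with no logarithmic factor. In particular, the lower bound of Castro and Nowak on the excess risk is attained adaptively up to a constant.

## 1 Introduction

An active learner chooses the points at which it observes labels, and can therefore spend its budget near the decision boundary. The resulting gain was quantified by Castro and Nowak [2] for *boundary fragments*. Here the boundary in $[0,1]^d$ is the graph of a function $g$ with Hölder exponent $\alpha$ and constant $\lambda$. At vertical distance $t$ from the graph, $\mathbb E[Y\mid X]$ differs from $1/2$ by at least $ct^{\kappa-1}$. All rates below are expressed through

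$$\psi(\nu)=\lambda^{(d-1)/D}\,\nu^{-\alpha/D},\qquad D=2\alpha(\kappa-1)+d-1. \tag{1}$$

With $n$ labels, a uniform marginal and a two-sided noise condition, Castro and Nowak bound the minimax excess risk from below by the order $\psi(n)^\kappa$. Their strategy, which is given the parameters, achieves $\psi(n/\log n)^\kappa$. Earlier, Korostelev [11] and Kim and Korostelev [10] had studied sequential designs for images with a jump along an edge of known smoothness, the latter in sup-norm. This corresponds to $\kappa=1$.

Later work sought to dispense with the parameters. On the line one can adapt to $\kappa$ (see e.g. [15]). For $d\ge2$, Wang [18] obtained adaptive rates with a suboptimal exponent, and Yan, Chaudhuri and Javidi [19] adapted to the noise given the smoothness and a target accuracy. The closest result to ours, and to our knowledge the best adaptive one, is Theorem 1 of Locatelli, Carpentier and Kpotufe [14]. Given $\lambda$, their strategy has sup-norm error $O(\psi(n/\log^3(n/\delta)))$ with probability $1-2\delta$. It divides the budget equally among about $\log^2 n$ guesses of $\alpha$, a scheme introduced in [13] and reused in [12]. Adaptation to the Hölder constant is considered in [16], in a different model where the regression function is smooth.

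This leaves open whether adaptation has a price, and which logarithms belong to the problem. We show that a single strategy, given none of $\alpha,\lambda,\kappa,c$, achieves

- sup-norm error $O(\psi(n/\log(n/\delta)))$;
- $L_p$ error $O(\psi(n))$ for all $p<\infty$, and hence excess risk $O(\psi(n)^\kappa)$ in the setting of [2].

We also show that these orders cannot be improved by a learner who knows all four parameters.

**Adapting without dividing the budget.** We cut the domain of $g$ into more blocks than there are guesses, and order the guesses from the most ambitious accuracy to the least. On each block we fit the boundary with the current guess and test the fit on new labels. If the test accepts, we keep the guess for the next block. If it rejects, we try the next guess. A rejected guess is never revisited, so the number of fits is the number of blocks *plus* the number of guesses.

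For this to work, the test must reject every fit that is much worse than the minimax rate, although that rate is unknown. Sign tests at all spatial scales achieve this, and they can all be computed from the same labels.

Two more steps remove the last logarithm in $L_p$. We fit from coarse to fine with line-searches of constant confidence, whose errors we control in moments. We then use this second fit to correct the first one, by an amount too small to harm its sup-norm error.

## 2 Setting

We use the membership query model and the assumptions of [14].

### 2.1 The Query Model

**Classification.** Let $d\ge2$ and $m=d-1$. Points of $[0,1]^d$ are written $(x,z)$ with $x\in[0,1]^m$. A problem consists of a marginal $\mathbb P_X$ and the regression function $\eta(x,z)=\mathbb P(Y=1\mid X=(x,z))$. With $h^*=\mathbf 1\{\eta\ge1/2\}$, the excess risk of a classifier $h$ is

$$\mathcal E(h)=\int_{\{h\ne h^*\}}|2\eta-1|\,d\mathbb P_X .$$

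**Queries.** A strategy, possibly randomized, sequentially chooses at most $n$ points and receives a fresh label at each. From now on, *label* means the signed label $2Y-1$, whose mean is $2\eta-1$. We set $\eta=1$ for $z>1$ and $\eta=0$ for $z<0$. The learner can answer such queries itself.

### 2.2 The Boundary Fragment Class

**Definition 1 (Hölder class).** Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. The class $\Sigma(\lambda,\alpha)$ consists of the $\lfloor\alpha\rfloor$ times continuously differentiable $g:[0,1]^m\to[0,1]$ such that $|g(x)-\mathrm{TP}_y(x)|\le\lambda\|x-y\|_\infty^\alpha$ for all $x,y$. Here $\mathrm{TP}_y$ is the Taylor polynomial of $g$ at $y$ of degree $\lfloor\alpha\rfloor$.

In [14] this is also required for the smaller exponents. Our upper and lower bounds hold under either convention.

**Assumption 1.** For some $\alpha>0$, $\lambda\ge1$ and $g\in\Sigma(\lambda,\alpha)$, we have $\{\eta\ge1/2\}=\{(x,z):z\ge g(x)\}$.

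**Assumption 2.** For some $c>0$ and $\kappa\ge1$, we have $|\eta(x,z)-1/2|\ge c|z-g(x)|^{\kappa-1}$ on $[0,1]^d$.

We write $\mathcal P(\lambda,\alpha,\kappa,c)$ for the set of such problems. Assumption 2 enters only through the following property.

**Definition 2 (Margin).** For $\epsilon>0$ and $\gamma\in(0,1]$, a problem has *margin* $(\epsilon,\gamma)$ if $2\eta(x,z)-1\ge\gamma$ whenever $z\ge g(x)+\epsilon$, and $2\eta(x,z)-1\le-\gamma$ whenever $z\le g(x)-\epsilon$.

This holds as soon as $\gamma\le\min(1,2c\epsilon^{\kappa-1})$. From (1) and $\lambda\ge1$ we get

$$\psi(\nu)^{D/\alpha}=\lambda^{m/\alpha}/\nu,\qquad \psi(\nu)\ge\nu^{-\alpha/D},\qquad \lambda/\psi(\nu)\ge\nu^{\alpha/D}. \tag{2}$$

Norms $\|\cdot\|_p$ refer to Lebesgue measure, denoted $\mathrm{Leb}$. Unless stated otherwise, constants may depend on $\alpha,\kappa,c,d$. They never depend on $\lambda$, $n$ or $\delta$.

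## 3 Main Results

We first describe the adaptive strategy, treating the fitting and testing subroutines as black boxes. They are specified in Section 4.

### 3.1 The Adaptive Strategy

The inputs are $n$ and $\delta\in(0,1/2]$. Put $L=\log(5n/\delta)$ and $K=\lceil\log\log(n+3)\rceil$. We use four constants that depend only on the dimension:

$$\Lambda=3^m,\qquad \omega=26m,\qquad A=40\cdot18^m+2\omega^m,\qquad H=64\big(10\Lambda+2e^{\log^2(4\Lambda)/4}\big).$$

The basic procedure is a *sweep*, which has a confidence level $\ell\ge1$ and an integer initial credit $R\ge1$. Set

$$\nu=n/\ell,\qquad J=\lceil\log_2(2+\nu)\rceil,\qquad b=1/(RJ^3),\qquad B=b^{-m}.$$

Partition $[0,1]^m$ into $B$ cubes of side $b$, called *blocks*. Let $M\in\{1,2,4,\dots\}$ be maximal with $6BAM^m\le n$. A *candidate* is a pair $(\epsilon,N)$ such that

$$\epsilon=2^{-j}\ \text{ with } j\in\{1,\dots,J^2\},\qquad N\ge j^4\text{ is a power of two},\qquad \gamma_N:=\sqrt{8\ell(N/M)^m}\le1 .$$

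If $M$ does not exist, there are no candidates. Every candidate has $N\le M$ and $N\le\nu/8$, so there are at most $J^3$ of them.

A *call* on a block $I$ with a candidate fits a function $f:I\to\mathbb R$, and then accepts or rejects it. Each call uses fresh labels, at most $AM^m$ in number.

> **Algorithm 1: Sweep**
>
> Sort the candidates by increasing $\epsilon$. Start with the first one, with credit $R$.
>
> For each block in turn, repeat calls with the current candidate until a fit is accepted:
> - After an acceptance, store the fit and increase the credit by one.
> - After a rejection, decrease the credit by one. If it reaches zero, *discard* the candidate and take the next one, with credit $R$.
>
> If at any time no candidate is available, the sweep is *void*. Otherwise, return the function formed by the stored fits and the accuracy $\hat\epsilon$ of the last candidate used.

The full strategy makes one sweep for the sup-norm and one for the integral norms.

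> **Algorithm 2: Adapting to $\alpha,\lambda,\kappa,c$**
>
> 1. Run a first sweep with $(\ell,R)=(L,1)$ and the *scan test*. Call its output $g_1$, with $g_1=0$ if it is void.
> 2. If $\delta\ge n^{-\log n}$, run a second sweep with $(\ell,R)=(1,\lceil L\rceil)$ and the *spot test*. Call its output $(g_2,\hat\epsilon)$.
> 3. If the second sweep was not run or is void, return $\hat g=g_1$ clipped to $[0,1]$.
> 4. Otherwise, let $\tau\ge0$ be minimal such that
> $$\mathrm{Leb}\{|g_1-g_2|>\tau+2H^k\hat\epsilon\}\le4^{1-k^2}\quad\text{for }k=1,\dots,K.$$
> Return $\hat g$, obtained by clipping $g_2$ pointwise to $[g_1-\tau,g_1+\tau]$ and then to $[0,1]$.

The minimum in step 4 exists by right-continuity in $\tau$. The associated classifier is $\hat h(x,z)=\mathbf 1\{z\ge\hat g(x)\}$.

A sweep needs two properties from its calls. Suppose that, for each block and candidate, certain functions have been designated as *good*.

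**Definition 3 (Sound and complete calls).** Calls are *$\beta$-sound* at a candidate if, on every block, the probability of accepting a fit that is not good is at most $\beta$. They are *$\beta$-complete* at a candidate if, on every block, the probability of rejection is at most $\beta$.

### 3.2 Upper and Lower Bounds

**Proposition 1 (Correctness of a sweep).** *A sweep makes at most $3B$ calls, and so uses at most $n/2$ labels.*

*(a) If calls are $\beta$-sound at each candidate of some set, then with probability at least $1-3B\beta$ all fits accepted with these candidates are good.*

*(b) If calls are $\beta$-complete at $(\epsilon_*,N_*)$, this candidate is discarded with probability at most $B\beta$. If $\beta\le1/4$, this probability is also at most $3^{-R}$. When the candidate is not discarded, the sweep is not void and uses only candidates with $\epsilon\le\epsilon_*$.*

Combining this with the subroutines of Section 4 gives our main result.

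**Theorem 1.** *Let $n\ge1$ and $\delta\in(0,1/2]$. For all $\alpha>0$, $\lambda\ge1$, $\kappa\ge1$, $c>0$ and every problem in $\mathcal P(\lambda,\alpha,\kappa,c)$, Algorithm 2 uses at most $n$ labels, and the following hold together with probability at least $1-\delta$.*

*(a) The uniform error satisfies*

$$\|\hat g-g\|_\infty\le C\,\lambda^{\frac{d-1}{2\alpha(\kappa-1)+d-1}}\left(\frac{\log(n/\delta)}{n}\right)^{\frac{\alpha}{2\alpha(\kappa-1)+d-1}} .$$

*(b) If $\delta\ge n^{-\log n}$, then for all $1\le p<\infty$,*

$$\|\hat g-g\|_p\le C_p\,\lambda^{\frac{d-1}{2\alpha(\kappa-1)+d-1}}\;n^{-\frac{\alpha}{2\alpha(\kappa-1)+d-1}} .$$

*Here $C$ depends only on $\alpha,\kappa,c,d$, and $C_p$ depends in addition on $p$.*

Choosing a superpolynomially small $\delta$ to obtain a bound in expectation would enlarge the logarithm in (a). A comparison of two runs avoids this.

**Corollary 1.** *There is a strategy whose only input is $n\ge9$ and whose output $\bar g$ satisfies, on every class $\mathcal P(\lambda,\alpha,\kappa,c)$ and for all $1\le p,q<\infty$,*

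$$\mathbb E\|\bar g-g\|_\infty^q\le C_q\,\psi(n/\log n)^q,\qquad \mathbb E\|\bar g-g\|_p^q\le C_{p,q}\,\psi(n)^q .$$

To bound the excess risk we need a condition on $\mathbb P_X$. The first one below is Assumption 3 of [14], and the second contains the setting of [2].

**Corollary 2.** *The following hold, with constants that also depend on those in the added conditions.*

*(a) Suppose that $\int_{\{|z-g(x)|\le\Delta\}}|2\eta-1|\,d\mathbb P_X\le C'\Delta^{\kappa'}$ for all $\Delta\le\Delta_0$, where $\kappa',\Delta_0>0$. Then $\mathcal E(\hat h)\le C\psi(n/\log(n/\delta))^{\kappa'}$ with probability at least $1-\delta$.*

*(b) Suppose that $\mathbb P_X$ has a bounded density and $|\eta(x,z)-1/2|\le C'|z-g(x)|^{\kappa-1}$. Then $\bar h=\mathbf 1\{z\ge\bar g(x)\}$ satisfies $\mathbb E\,\mathcal E(\bar h)\le C\psi(n)^\kappa$.*

The next result shows that Theorem 1, Corollary 1 and Corollary 2(b) have the optimal order.

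**Theorem 2 (Lower bounds).** *Let $c<1/2$. There is $C_0>0$ such that, for every strategy with budget $n$, even one that knows $\lambda,\alpha,\kappa,c$, its boundary estimate $\tilde g$ and classifier $\tilde h$ satisfy the following.*

*(a) If $\delta\le1/4$ and $\psi(n/\log(n/\delta))\le1$, then*

$$\sup\ \mathbb P\big(\|\tilde g-g\|_\infty\ge C_0\,\psi(n/\log(n/\delta))\big)>\delta .$$

*(b) If $\psi(n)\le1$, then $\sup\mathbb E\|\tilde g-g\|_1\ge C_0\psi(n)$ and $\sup\mathbb E\,\mathcal E(\tilde h)\ge C_0\psi(n)^\kappa$.*

*The suprema are over the problems in $\mathcal P(\lambda,\alpha,\kappa,c)$ with uniform $\mathbb P_X$ and $|\eta-1/2|\le3^{\kappa-1}c|z-g(x)|^{\kappa-1}$.*

Part (b) is essentially the bound of [2], and we include it because the same construction gives it. Part (a) shows that the logarithm in Theorem 1(a) is necessary, jointly in $n$ and $\delta$. We do not claim that it is necessary in Corollary 2(a). All proofs are in the Appendix.

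## 4 Analysis

### 4.1 Fitting the Boundary on a Block

For a block $I$ with center $x_I$, let

$$\phi(\theta)=x_I+\tfrac b2(\cos\theta_1,\dots,\cos\theta_m),\qquad G=g\circ\phi .$$

We estimate the periodic function $G$ by a real trigonometric polynomial $P$. The fit on $I$ is $f=P\circ\phi^{-1}$, where the inverse takes values in $[0,\pi]^m$. This change of variables lets one approximation scheme serve for every $\alpha$. *Degree* always means degree in each variable.

Let $F_N(t)=\sum_{|k|<N}(1-|k|/N)e^{\mathrm ikt}\ge0$ be the Fejér kernel, and let $v_N=2F_{2N}-F_N$ be the de la Vallée Poussin kernel. For values $y=(y_u)$ on the grid $\Theta_N=\frac{2\pi}{3N}\{0,\dots,3N-1\}^m$, define

$$V_N[y](\theta)=\sum_{u\in\Theta_N}w_u(\theta)\,y_u,\qquad w_u(\theta)=\prod_{r=1}^m\frac{v_N(\theta_r-u_r)}{3N}.$$

The kernel $v_N$ has degree below $2N$, and its Fourier coefficients equal one up to order $N$. Averaging over $3N$ equispaced points gives the exact mean of any trigonometric polynomial of degree below $3N$. Since $|v_N|\le2F_{2N}+F_N$, it follows that

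$$\deg V_N[y]\le2N,\qquad V_N[P]=P\ \text{ if }\deg P\le N,\qquad \sum_u|w_u(\theta)|\le\Lambda. \tag{3}$$

For a candidate $(\epsilon,N)$ with $\epsilon=2^{-j}$, put $\epsilon_i=2^i\epsilon$ and $N_i=\lceil N/i^4\rceil$.

> **Algorithm 3: Fit on a block**
>
> Set $P_{j+1}=0$. For $i=j,j-1,\dots,1$:
> - For each $u\in\Theta_{N_i}$, run the line-search of Section 4.3 above $\phi(u)$. Start it at $P_{i+1}(u)$, with step $s_i=\gamma_N\epsilon_i/\ell$ and length $T_i=\lceil80\Lambda\ell i^2/\gamma_N^2\rceil$. Call its output $y_u$.
> - Set $P_i=V_{N_i}[y]$.
>
> Return $P=P_1$.

As $N\ge j^4$, stage $i$ has at most $6^mN^m/i^4$ nodes. Also $T_i\le20\Lambda i^2(M/N)^m$. The fit therefore uses at most $40\cdot18^mM^m$ labels.

**Definition 4 (Valid candidate).** A candidate $(\epsilon,N)$ is *valid* if the problem has margin $(\epsilon,\gamma_N)$ and, for every block and every $1\le i\le j$, some trigonometric polynomial of degree at most $N_i$ is uniformly within $\epsilon_i$ of $G$.

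**Lemma 1.** *There are constants $C_1,\nu_0$ with the following property, for both sweeps of Algorithm 2. If $\nu\ge\nu_0$ and $C_1\psi(\nu)\le1/2$, there is a valid candidate with $\epsilon\le2C_1\psi(\nu)$ and $N\ge\nu^{1/(2D)}$.*

**Theorem 3.** *Run Algorithm 3 with a valid candidate.*

*(a) With probability at least $1-2AM^me^{-\ell}$, we have $\|P-G\|_\infty\le10\Lambda\epsilon$.*

*(b) For every $\theta$ and every integer $k\ge1$, we have $\mathbb P(|P(\theta)-G(\theta)|>H^k\epsilon)\le64^{-k^2}$.*

### 4.2 Testing a Fit

A call consists of Algorithm 3 followed by one of two tests. Each test uses at most $2(\omega M)^m$ labels, so a call uses at most $AM^m$.

**The scan test.** At each $\theta$ of the grid $\frac{2\pi}{\omega M}\{0,\dots,\omega M-1\}^m$, request an upper label at $(\phi(\theta),P(\theta)+11\Lambda\epsilon)$ and a lower label at $(\phi(\theta),P(\theta)-11\Lambda\epsilon)$.

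For $N'\in\{1,2,4,\dots,M\}$, partition $[0,2\pi)^m$ into half-open cubes of side $2\pi/(\omega N')$, the *cells of level $N'$*. Such a cell $Q$ contains $|Q|=(M/N')^m$ grid points. Let $S_Q^+$ be the sum of its upper labels, let $S_Q^-$ be minus the sum of its lower labels, and put $t_Q=\sqrt{2|Q|L}$. Accept if and only if

$$S_Q^\pm>-t_Q\ \text{ for all cells of all levels},\qquad S_Q^\pm>t_Q\ \text{ for all cells of level }N. \tag{4}$$

**The spot test.** Let $n_1=\lceil4L\cdot4^{K^2}\rceil$, and let $n_2$ be the integer part of $M^m/(Kn_1)$. For each $k=1,\dots,K$, draw $n_1$ independent uniform points $x\in I$. For each point, request $n_2$ labels at each of $(x,f(x)\pm2H^k\epsilon)$. The point is *confirmed* if the upper labels have a positive sum and the lower labels have a negative sum. Accept if and only if, for every $k$, at most $4^{-k^2}n_1$ points are unconfirmed.

**Theorem 4.** *(a) In the first sweep, let $(\epsilon_*,N_*)$ be valid, and call $f$ good if $\sup_I|f-g|\le30\Lambda\epsilon_*$. Calls are $4AM^me^{-L}$-sound at every candidate with $\epsilon\le\epsilon_*$, and $6AM^me^{-L}$-complete at $(\epsilon_*,N_*)$.*

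*(b) In the second sweep, call $f$ good for $(\epsilon,N)$ if*

$$\mathrm{Leb}\{x\in I:|f(x)-g(x)|>2H^k\epsilon\}\le4^{1-k^2}\,\mathrm{Leb}(I)\quad\text{for }k=1,\dots,K.$$

*Calls are $e^{-L}$-sound at every candidate, and $1/4$-complete at every valid candidate with $N^m\ge3K^3n_1$.*

### 4.3 The One-Dimensional Search

The line-search above $x$ starts at $Z_0$, and has a step $s$ and a length $T$. For $t=0,\dots,T-1$, it requests a label $\zeta_t$ at $(x,Z_t)$ and sets $Z_{t+1}=Z_t-s\zeta_t$. It returns $Z_T$.

**Theorem 5.** *If the problem has margin $(\epsilon,\gamma)$, then*

$$|Z_T-g(x)|\le\max\big\{|Z_0-g(x)|-s\gamma T/2,\ \epsilon+s\big\}+\frac s\gamma\,W,$$

*where, on a suitable probability space, $W\ge0$ satisfies $\mathbb P(W\ge w)\le2e^{-w}$ for all $w\ge0$.*

This search benefits from a good starting point. That matters for $\kappa=1$, where starting each search from scratch would cost a factor $\log(1/\epsilon)$.

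### 4.4 Remarks on the Ingredients

Reducing the problem to line-searches and interpolation follows [2, 19, 14], and coarse-to-fine active sampling appears in [3]. The line-search is the up-and-down method of Dixon and Mood [5]. The scan test adapts the multiscale tests of Dümbgen and Spokoiny [7] and the sign tests of Dümbgen and Johns [6].

Keeping a hypothesis until it is refuted goes back to Gold [9], and a credit that grows with successes is used by Assadi and Wang [1] to find the most biased coin in a stream. The comparison in Corollary 1 is an active analogue of the Scheffé test [4]. The logarithm in Theorem 2(a) is the cost of recovering many bits from noisy queries, as in [8].

## Conclusion

For boundary fragments with membership queries, the minimax error is of order $\psi(n/\log n)$ in sup-norm and $\psi(n)$ in every $L_p$ norm with $p<\infty$. One strategy attains all these rates without knowing the smoothness, the Hölder constant or the noise parameters. Its constants are large, and we have made no attempt to optimize them.

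## Appendix A: Proofs

### A.1 Proof of Theorem 5

Take independent uniform variables $U_t$ on $(0,1)$, and let $\zeta_t=1$ if and only if $U_t\le\eta(x,Z_t)$. Let $\xi_t=1$ if $U_t\le(1+\gamma)/2$, and $\xi_t=-1$ otherwise. The $\xi_t$ are i.i.d. with mean $\gamma$. Writing $\Delta_t=Z_t-g(x)$, we have $\zeta_t\ge\xi_t$ whenever $\Delta_t\ge\epsilon$. Define

$$W^+=\max_{0\le t\le T}\ \gamma\sum_{r=t}^{T-1}(\gamma/2-\xi_r)\ \ge0 .$$

Hoeffding's lemma gives $\mathbb Ee^{\gamma(\gamma/2-\xi_r)}\le1$. The maximal inequality for nonnegative supermartingales, applied to the reversed sequence, yields $\mathbb P(W^+\ge w)\le e^{-w}$.

If $\Delta_r\ge\epsilon$ for all $t\le r<T$, then

$$\Delta_T\le\Delta_t-s\gamma(T-t)/2+sW^+/\gamma .$$

Take the smallest $t\in\{0,\dots,T\}$ with this property. Either $t=0$, or $\Delta_{t-1}<\epsilon$ and so $\Delta_t\le\epsilon+s$. Hence

$$\Delta_T\le\max\{\Delta_0-s\gamma T/2,\ \epsilon+s\}+sW^+/\gamma .$$

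The same argument bounds $-\Delta_T$ with a variable $W^-$ built from the events $\{U_t>(1-\gamma)/2\}$. Take $W=\max(W^+,W^-)$. ∎

### A.2 Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** We first show that, for every block and every integer $N'\ge\lceil\alpha\rceil$,

$$\min_{\deg P\le N'}\|P-G\|_\infty\le C_2\,\lambda(b/N')^\alpha. \tag{5}$$

Let $k=\lfloor\alpha\rfloor$. Given $x\ne y$, take a cube of side $t=\|x-y\|_\infty$ in $[0,1]^m$ containing both. On this cube $|\mathrm{TP}_x-\mathrm{TP}_y|\le2\lambda t^\alpha$. By rescaling and equivalence of norms on polynomials of degree at most $k$, the order-$k$ derivatives of $g$ at $x$ and $y$ differ by at most $C\lambda t^{\alpha-k}$.

All derivatives of $g-\mathrm{TP}_{x_I}$ up to order $k$ vanish at $x_I$. After rescaling $I$ to $[-1,1]^m$, this function therefore has $C^{k,\alpha-k}$ norm at most $C\lambda b^\alpha$. The same holds, with another constant, for the periodic function $(g-\mathrm{TP}_{x_I})\circ\phi$.

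Jackson's theorem [17, §5.3] states that a $2\pi$-periodic function of $m$ variables with $C^{k,\alpha-k}$ norm at most one is uniformly within $C(\alpha,m)N'^{-\alpha}$ of a trigonometric polynomial of degree at most $N'$. Since $\mathrm{TP}_{x_I}\circ\phi$ has degree at most $k\le N'$, this proves (5).

Now fix $C_3\ge1$ such that $C_2C_3^{-\alpha}i^{4\alpha}\le2^i$ for all $i\ge1$. Then fix $C_1\ge1$ such that

$$48A(4C_3)^mC_1^{-D/\alpha}\le\min(1,4c^2).$$

Write $\psi=\psi(\nu)$. Choose $\epsilon=2^{-j}\in[C_1\psi,2C_1\psi)$, and a power of two $N\in[N^\circ,2N^\circ)$, where $N^\circ=C_3b(\lambda/\epsilon)^{1/\alpha}$. By (2) and $C_1\psi\le1/2$,

$$1\le j\le(\alpha/D)\log_2\nu,\qquad N\ge b\,(2C_1)^{-1/\alpha}\nu^{1/D}.$$

In both sweeps $1/b=O(\log^5\nu)$, because the second sweep is run only when $L\le\log(5n)+\log^2n$. So for $\nu\ge\nu_0$, with $\nu_0$ independent of $\lambda$ and $\delta$, the number $M$ exists, $j\le J^2$, and $N\ge\nu^{1/(2D)}\ge\lceil\alpha\rceil j^4$.

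By (5), the approximation error at degree $N_i$ is at most $C_2C_3^{-\alpha}i^{4\alpha}\epsilon\le\epsilon_i$. Maximality of $M$ gives $(2M)^m>nb^m/(6A)$. Using (2) again,

$$\gamma_N^2\le48A(4C_3)^m\frac{(\lambda/\epsilon)^{m/\alpha}}{\nu}=48A(4C_3)^m\Big(\frac\psi\epsilon\Big)^{D/\alpha}\epsilon^{2(\kappa-1)}\le\min(1,4c^2)\,\epsilon^{2(\kappa-1)} .$$

Thus $\gamma_N\le1$ and the problem has margin $(\epsilon,\gamma_N)$. The pair $(\epsilon,N)$ is a valid candidate. ∎

**Proof of Theorem 3.** Define

$$a_i=5\Lambda i^2\epsilon_i,\qquad \rho_i(\theta)=\big(|P_i(\theta)-G(\theta)|-a_i\big)_+ .$$

Since $|G|\le1\le a_{j+1}$, we have $\rho_{j+1}=0$. At stage $i$,

$$s_i\gamma_NT_i/2\ge40\Lambda i^2\epsilon_i\ge a_{i+1},\qquad \epsilon+s_i\le2\epsilon_i .$$

Let $W_{i,u}$ be the variable of Theorem 5 for the search at node $u$. That theorem gives

$$|y_u-G(u)|\le\rho_{i+1}(u)+3i^2\epsilon_i+\epsilon_i\,(W_{i,u}/\ell-i^2)_+ .$$

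Apply (3) to a polynomial of degree at most $N_i$ that is within $\epsilon_i$ of $G$. This gives

$$|P_i(\theta)-G(\theta)|\le(1+\Lambda)\epsilon_i+\sum_u|w_u(\theta)|\,|y_u-G(u)| .$$

As $1+\Lambda+3\Lambda i^2\le5\Lambda i^2$, we obtain

$$\rho_i(\theta)\le\sum_{u\in\Theta_{N_i}}|w_u(\theta)|\Big[\rho_{i+1}(u)+\epsilon_i\,(W_{i,u}/\ell-i^2)_+\Big]. \tag{6}$$

(a) There are at most $AM^m$ searches. So with probability at least $1-2AM^me^{-\ell}$, every $W_{i,u}$ is at most $\ell$. Then (6) gives $\rho_1=0$ by induction, and $a_1=10\Lambda\epsilon$.

(b) Since $\ell\ge1$, integrating the tail of $W_{i,u}$ gives

$$\mathbb E(W_{i,u}/\ell-i^2)_+^k\le2\,k!\,e^{-i^2}\le(2k)^ke^{-i^2}.$$

Put $r_i=\sup_\theta(\mathbb E\rho_i(\theta)^k)^{1/k}$. Minkowski's inequality and (6) yield $r_i\le\Lambda r_{i+1}+2k\Lambda\epsilon_ie^{-i^2/k}$. Therefore

$$r_1\le2k\epsilon\sum_{i\ge1}2^{-i}\exp\big(i\log(4\Lambda)-i^2/k\big)\le2k\epsilon\,e^{k\log^2(4\Lambda)/4}.$$

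Using $2k\le2^k$, we get $(\mathbb E|P(\theta)-G(\theta)|^k)^{1/k}\le a_1+r_1\le(H/64)^k\epsilon$. Markov's inequality for the $k$-th moment concludes the proof. ∎

### A.3 Proof of Theorem 4

**The scan test.** Condition on $P$. There are at most $4(\omega M)^m\le2AM^m$ sums $S_Q^\pm$. By Hoeffding's inequality, with probability at least $1-4AM^me^{-L}$,

$$|S_Q^\pm-\mathbb ES_Q^\pm|<t_Q\quad\text{for all cells }Q. \tag{7}$$

Since $\ell=L$, a cell of level $N'$ satisfies

$$|Q|\,\gamma_{N'}=2t_Q. \tag{8}$$

*Completeness.* Suppose the candidate is $(\epsilon_*,N_*)$ and $\|P-G\|_\infty\le10\Lambda\epsilon_*$. Every upper query is then at least $\epsilon_*$ above the boundary, and every lower query is at least $\epsilon_*$ below it. Hence $\mathbb ES_Q^\pm\ge|Q|\gamma_{N_*}$ for all cells, and (7) and (8) imply (4). By Theorem 3(a), the rejection probability is at most $6AM^me^{-L}$.

*Soundness.* Let the candidate be $(\epsilon,N)$ with $\epsilon\le\epsilon_*$, and suppose $\|P-G\|_\infty>30\Lambda\epsilon_*$. We show that (7) forces a rejection.

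By validity, there is $P_*$ of degree at most $N_*$ with $\|P_*-G\|_\infty\le2\epsilon_*$. Let $\bar N=\max(N,N_*)$. The polynomial $F=P-P_*$ has degree at most $2\bar N$, and $\|F\|_\infty\ge28\Lambda\epsilon_*$. Let $Q$ be a cell of level $\bar N$ containing a maximizer of $|F|$.

By Bernstein's inequality, every partial derivative of $F$ is bounded by $2\bar N\|F\|_\infty$. So the oscillation of $F$ on $Q$ is at most

$$m\cdot2\bar N\|F\|_\infty\cdot\frac{2\pi}{\omega\bar N}\le\frac12\|F\|_\infty .$$

Suppose $F$ is positive at the maximizer. The other case is symmetric, with $S_Q^+$ in place of $S_Q^-$. Throughout $Q$ we have $F\ge14\Lambda\epsilon_*$, so

$$P-11\Lambda\epsilon\ge P_*+3\Lambda\epsilon_*\ge G+\epsilon_* .$$

Thus $\mathbb ES_Q^-\le-|Q|\gamma_{N_*}$.

If $\bar N=N_*$, then (7) and (8) give $S_Q^-<-t_Q$, which violates the first condition in (4). If $\bar N=N$, then (7) gives $S_Q^-<t_Q$, which violates the second.

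**The spot test.** *Soundness.* Condition on a fit $f$ that is not good, and take an index $k$ at which the condition fails. If $|f(x)-g(x)|>2H^k\epsilon$, one of the two query points above $x$ lies on the wrong side of the boundary. Such an $x$ is confirmed with probability at most $1/2$. The number of unconfirmed points is therefore binomial with mean at least $2\cdot4^{-k^2}n_1\ge8L$. Acceptance requires this number to be at most half its mean. By the Chernoff bound, this has probability at most $e^{-L}$.

*Completeness.* Here $\ell=1$ and $M^m\ge N^m\ge3K^3n_1$. Hence $n_2\ge M^m/(2Kn_1)$, and

$$n_2\gamma_N^2\ge\frac{4N^m}{Kn_1}\ge12K^2 .$$

By the margin property and Hoeffding's inequality, a point with $|f(x)-g(x)|\le H^k\epsilon$ is unconfirmed with probability at most $2e^{-6K^2}\le64^{-K^2}$. The points are drawn independently of $f$. So by Theorem 3(b), the expected fraction of unconfirmed points at index $k$ is at most $2\cdot64^{-k^2}$. By Markov's inequality, the rejection probability is at most $2\sum_{k\ge1}16^{-k^2}<1/4$. ∎

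### A.4 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** There are at most $B$ acceptances. The number of rejections of a candidate is at most $R$ plus its number of acceptances. Hence there are at most $2B+RJ^3\le3B$ calls, which use at most $3BAM^m\le n/2$ labels.

Given the past, the law of a call depends only on its block and its candidate. Part (a) follows by a union bound over the calls.

A discarded candidate must be rejected in one of its first $B$ calls, which gives the bound $B\beta$. Suppose now that $\beta\le1/4$, and let $R_t$ be the credit of the candidate after $t$ of its calls, frozen once it is no longer used. Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the process $3^{-R_t}$ is a supermartingale. It starts at $3^{-R}$, so it reaches $1$ with probability at most $3^{-R}$. The last assertion follows from the ordering of the candidates. ∎

**Proof of Theorem 1.** We always have $\|\hat g-g\|_\infty\le1$. If the hypotheses of Lemma 1 fail for $\nu=n/L$, then by (2) $\psi(n/L)$ exceeds a positive constant, and (a) is trivial because $L\le4\log(n/\delta)$. Likewise, (b) is trivial if $C_1\psi(n)>1/2$ or if $n$ is below a constant. In these cases we omit the corresponding events below.

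*Step 1: the first sweep.* Take the valid candidate $(\epsilon_*,N_*)$ of Lemma 1. By Proposition 1 and Theorem 4(a), outside an event of probability $18BAM^me^{-L}\le3ne^{-L}$,

$$\|g_1-g\|_\infty\le30\Lambda\epsilon_*\le60\Lambda C_1\psi(n/L). \tag{9}$$

*Step 2: the second sweep.* Suppose it is run and has candidates. By Proposition 1(a) and Theorem 4(b), all its accepted fits are good, outside an event of probability $3Be^{-L}\le ne^{-L}$. If the sweep is not void, every candidate used has $\epsilon\le\hat\epsilon$. Summing over the blocks gives

$$\mathrm{Leb}\{|g_2-g|>2H^k\hat\epsilon\}\le4^{1-k^2}\quad\text{for }k=1,\dots,K. \tag{10}$$

For part (b), note that $3K^3n_1=n^{o(1)}$ uniformly over $\delta\ge n^{-\log n}$. So for $n$ above a constant, the candidate of Lemma 1 with $\nu=n$ satisfies $N^m\ge3K^3n_1$. By Proposition 1(b) and Theorem 4(b), outside an event of probability $3^{-R}\le e^{-L}$, the sweep is not void and

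$$\hat\epsilon\le2C_1\psi(n). \tag{11}$$

The excluded events have total probability at most $5ne^{-L}=\delta$. We work on their complement.

*Step 3: the sup-norm.* If Algorithm 2 stops at its step 3, then (9) proves (a). Otherwise, (10) shows that the value $\|g_1-g\|_\infty$ satisfies the constraints defining $\tau$. Hence $\tau\le\|g_1-g\|_\infty$, and $\|\hat g-g\|_\infty\le2\|g_1-g\|_\infty$. Again (9) proves (a).

*Step 4: the integral norms.* By construction,

$$|\hat g-g|\le(|g_1-g_2|-\tau)_++|g_2-g| .$$

The definition of $\tau$ and (10) give $\mathrm{Leb}\{|\hat g-g|>4H^k\hat\epsilon\}\le8\cdot4^{-k^2}$ for $1\le k\le K$. Splitting the integral at these levels,

$$\|\hat g-g\|_p^p\le(4H\hat\epsilon)^p\Big(1+8\sum_{k\ge1}4^{-k^2}H^{kp}\Big)+8\cdot4^{-K^2}\|\hat g-g\|_\infty^p .$$

The series converges, so by (11) the first term is at most $C_p\psi(n)^p$. By (a), the second term is at most $C_p4^{-K^2}L^{p\alpha/D}\psi(n)^p$. Finally, $4^{-K^2}L^{p\alpha/D}$ is bounded, since $L\le\log(5n)+\log^2n$ and $K\ge\log\log(n+3)$. ∎

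### A.5 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $n'\ge3$ be the integer part of $n/3$. Run Algorithm 2 twice with budget $n'$, with $\delta=1/n'$ and with $\delta=(n')^{-\log n'}$. Call the outputs $f_1$ and $f_2$.

Choose $x_0$ with $|f_1(x_0)-f_2(x_0)|\ge\frac12\|f_1-f_2\|_\infty$, and let $z_0$ be the midpoint of the two values. Request $n'$ labels at $(x_0,z_0)$. If their sum is positive, let $\bar g$ be the function that is lower at $x_0$. Otherwise, let it be the other one. Write $f'$ for the function not chosen.

We may assume $\epsilon:=\psi(n)\le1$. The problem has margin $(\epsilon,\gamma)$ with $\gamma=\min(1,2c)\epsilon^{\kappa-1}$, and (2) gives $n\gamma^2\ge\min(1,4c^2)\,n^{m/D}$. Outside an event of probability $e^{-n'\gamma^2/2}$, either $|z_0-g(x_0)|\le\epsilon$, or $\bar g$ is at least as close to $g$ at $x_0$ as $f'$ is. In both cases

$$|\bar g(x_0)-g(x_0)|\le|f'(x_0)-g(x_0)|+2\epsilon .$$

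Hence $\|\bar g-f'\|_\infty\le4\|f'-g\|_\infty+4\epsilon$, and so

$$\|\bar g-g\|_\infty\le5\min_{i=1,2}\|f_i-g\|_\infty+4\psi(n). \tag{12}$$

We split the $q$-th moment of the error over three events.

- If (12) fails, or the conclusion of Theorem 1 fails for $f_2$, the error is at most one. The probability of this decays faster than every power of $n$, so it is $O(\psi(n)^q)$ by (2).
- If only the conclusion for $f_1$ fails, then (12) bounds the error by $C(\log n)^{2\alpha/D}\psi(n)$. This has probability at most $1/n'$, so it contributes $O(\psi(n)^q)$.
- Otherwise, both $f_1$ and $f_2$ have $L_p$ error $O(\psi(n))$, and (12) bounds the sup-norm error by $O(\psi(n/\log n))$. ∎

**Proof of Corollary 2.** (a) The integral in the hypothesis is at most one, so the hypothesis extends to all $\Delta$ after enlarging $C'$. The classifier $\hat h$ differs from $h^*$ only where $|z-g(x)|\le\|\hat g-g\|_\infty$. Apply Theorem 1(a).

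(b) Integrating first in $z$ gives $\mathcal E(\bar h)\le C\|\bar g-g\|_\kappa^\kappa$. Apply Corollary 1 with $p=q=\kappa$. ∎

### A.6 Proof of Theorem 2

**The family of problems.** Let $L_0=\log(n/\delta)$. Take $\nu=n/L_0$ for (a) and $\nu=n$ for (b). Since $\psi(\nu)\le1$, we have $\nu\ge1$. For constants $c_0\le1/3$ and $a\ge1$, chosen below in this order, put

$$1/r=\big\lceil a(\lambda^{2(\kappa-1)}\nu)^{1/D}\big\rceil,\qquad \epsilon=c_0\lambda r^\alpha .$$

Then $c_0(2a)^{-\alpha}\psi(\nu)\le\epsilon\le c_0\psi(\nu)\le1/3$.

Let $\varphi\ge0$ be a smooth function with compact support in $(0,1)^m$ and maximum one. Partition $[0,1]^m$ into $r^{-m}$ cubes of side $r$ with lower corners $x_k$. For $\sigma\in\{0,1\}^{r^{-m}}$, define

$$g_\sigma(x)=\frac12+\epsilon\sum_k\sigma_k\,\varphi\Big(\frac{x-x_k}r\Big).$$

For $0<\beta\le\alpha$, the Taylor remainder of $g_\sigma$ of order $\lfloor\beta\rfloor$ is at most $C\epsilon(\|x-y\|_\infty/r)^\beta$, with $C$ depending only on $\alpha$ and $m$. So for $c_0$ small enough, $g_\sigma\in\Sigma(\lambda,\beta)$ for all these $\beta$.

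Let $\mathbb P_X$ be uniform. With the conventions $\operatorname{sign}(0)=1$ and $0^0=1$, set

$$\eta_\sigma(x,z)=\frac12+c\,\operatorname{sign}(z-g_\sigma(x))\,\min\big\{3|z-g_\sigma(x)|,\ |z-\tfrac12|+\epsilon\big\}^{\kappa-1}.$$

The minimum is at most one, and it lies between $|z-g_\sigma(x)|$ and $3|z-g_\sigma(x)|$. So these problems belong to the class in the statement.

Above the $k$-th cube, $\eta_\sigma$ depends on $\sigma$ only through $\sigma_k$. Where $|z-1/2|\ge2\epsilon$, it does not depend on $\sigma$ at all. Elsewhere $|\eta_\sigma-1/2|\le c(3\epsilon)^{\kappa-1}\le c$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two possible laws of a label at any point have divergence, in either order, at most

$$v=\frac{4c^2(3\epsilon)^{2(\kappa-1)}}{1/4-c^2}.$$

By the choice of $r$, there is a constant $C_4$, independent of $a$, such that

$$t:=1+nvr^m\le1+C_4a^{-D}\,n/\nu. \tag{13}$$

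**The posterior.** Draw $\sigma$ uniformly. Let $\xi_k$ be the log-likelihood ratio of $\sigma_k=1$ against $\sigma_k=0$, summed over the labels requested above cube $k$. The sampling rule does not depend on $\sigma$, so the likelihood factorizes over the cubes. Given the data and the learner's randomness, the $\sigma_k$ are therefore independent. The less likely value of $\sigma_k$ has posterior probability

$$q_k=(1+e^{|\xi_k|})^{-1}\ge\tfrac12e^{-|\xi_k|}.$$

Given $\sigma$ and the past, each label adds at most $v$ in expectation to $\sum_k(2\sigma_k-1)\xi_k$. The expectation of this sum is thus at most $nv$. On the other hand, the posterior mean of $(2\sigma_k-1)\xi_k$ is $|\xi_k|(1-2q_k)\ge|\xi_k|-1$. With $U=r^m\sum_k|\xi_k|$, these facts and convexity give

$$\mathbb EU\le t,\qquad \sum_kq_k\ge\tfrac12r^{-m}e^{-U}. \tag{14}$$

**Part (a).** Any estimate $\tilde\sigma$ equals $\sigma$ with posterior probability at most $\prod_k(1-q_k)\le\exp(-\sum_kq_k)$. By Markov's inequality, $\mathbb P(U\le2t)\ge1/2$. Hence

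$$\mathbb P(\tilde\sigma\ne\sigma)\ge\tfrac12\Big(1-\exp\big(-\tfrac12r^{-m}e^{-2t}\big)\Big).$$

We have $r^{-m}\ge a^m\nu^{m/D}$, $m\le D$, and $\log(\nu/\delta)=L_0-\log L_0\ge L_0/2$. Therefore

$$\log\frac{r^{-m}}{8\delta}\ge\log\frac{a^m}8+\frac m{2D}L_0 .$$

By (13), the right-hand side is at least $2t$ once $a$ is a large enough constant. Then $\mathbb P(\tilde\sigma\ne\sigma)\ge(1-e^{-4\delta})/2>\delta$, as $\delta\le1/4$.

Distinct functions $g_\sigma$ are at sup-distance $\epsilon$. Taking $g_{\tilde\sigma}$ to be the one closest to $\tilde g$ gives $\mathbb P(\|\tilde g-g_\sigma\|_\infty\ge\epsilon/2)>\delta$. This holds on average over $\sigma$, and hence for some $\sigma$.

**Part (b).** Choose $a$ so that $t\le2$. By (14) and Jensen's inequality, every $\tilde\sigma$ has in expectation at least $r^{-m}/(2e^2)$ wrong coordinates.

On cube $k$, the $L_1$ errors of $\tilde g$ under $\sigma_k=0$ and under $\sigma_k=1$ sum to at least $\epsilon r^m\int\varphi$. Above that cube, the two Bayes classifiers disagree between the two possible boundaries. So the two contributions to $\mathcal E(\tilde h)$ sum to at least

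$$2c\,r^m\int_{[0,1]^m}\int_0^{\epsilon\varphi(y)}\min\{s,\epsilon\varphi(y)-s\}^{\kappa-1}\,ds\,dy=C_5\,\epsilon^\kappa r^m,\qquad C_5>0 .$$

For either loss, let $\tilde\sigma_k$ be the value with the smaller contribution. Each wrong coordinate then costs at least half of the corresponding sum. The average $L_1$ error is thus at least a constant times $\epsilon$, and the average excess risk is at least a constant times $\epsilon^\kappa$. ∎
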